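# THE SHARP RESIDUAL RATE OF THE DISCRETIZED PATH TO THE MINIMUM-NORM FIXED POINT OF LIPSCHITZ PSEUDOCONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitz pseudocontractive self-mapping ($L>1$) of a closed convex subset $C$ of a real Hilbert space, with minimum-norm fixed point $x^*$. Dong, Yao, Chen and Liou proved that $x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n$ converges strongly to $x^*$, assuming among other things that $\|x_{n+1}-x_n\|=o(\beta_n)$. Under size and regularity conditions on the parameters alone, we prove strong convergence together with the stronger estimate $\|x_{n+1}-x_n\|=o(\alpha_n)$. For each $c>1$, explicit parameters give $\limsup\sqrt n\,\|x_n-Tx_n\|\le c\sqrt{L^2-1}\,\|x^*\|$ for every such $T$ and every starting point, and no parameters do so for $c<1$. For each $N$ we also construct one mapping on which the first $N$ residuals, starting from $0$, exceed a constant multiple of $N^{-1/2}$ for all choices of the parameters simultaneously.

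*2020 Mathematics Subject Classification.* 47H05, 47H10, 47J25, 47J26.

*Key words and phrases.* Pseudocontraction, explicit method, minimum-norm fixed point, projection, rate of asymptotic regularity, lower bound.

## 1. Introduction

Fixed points of a pseudocontraction $T$ are the zeros of the monotone operator $I-T$. Mann's iteration need not find them even when $T$ is Lipschitz [5]. A classical remedy is a vanishing regularization term, which also selects a particular fixed point, such as the one of least norm. See Bruck [2], Chidume and Zegeye [6], Yao, Colao, Marino and Xu [12], and Zegeye, Shahzad and Alghamdi [14].

To reach the minimum-norm fixed point $x^*$ when the domain $C$ need not contain $0$, Dong, Yao, Chen and Liou [7] considered the path $x_t=(1-\beta)P_C[(1-t)x_t]+\beta Tx_t$ and its discretization

$$x_{n+1}=(1-\beta_n)P_C[(1-\alpha_n)x_n]+\beta_nTx_n,\qquad n\ge0. \tag{1.1}$$

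Their Theorem 3.5 gives $x_n\to x^*$ for Lipschitz $T$ if $\alpha_n/\beta_n\to0$, $\beta_n^2/\alpha_n\to0$, $\sum\alpha_n=\infty$, and

$$\|x_{n+1}-x_n\|/\beta_n\to0. \tag{1.2}$$

Hypothesis (1.2) concerns the unknown iterates. Moreover, the path satisfies $\|x_t-Tx_t\|\le (1-\beta)t\|x_t\|/\beta$, but no such estimate is obtained for (1.1).

When $C=H$, (1.1) is the anchored gradient method, for which Ryu, Yuan and Yin [9] proved residual rates $O(n^{-p})$ with $p<1/2$. Recently Chen [4] and Surina et al. [10] reached $O(n^{-1/2})$ for particular parameters. For example, the bound in [4] is $24\Lambda\|x^*\|/\sqrt{n+3}$ when $x_0=0$, where $\Lambda$ is the Lipschitz constant of $I-T$. Cai and Zheng [3] proved the same order for a proximal variant. The general lower bound of Yoon and Ryu [13] is only of order $1/n$, and is attained by their anchored extragradient method. The lower bound of order $n^{-1/2}$ of Golowich et al. [8] concerns a class of stationary methods. These results leave open how fast (1.1) can be when its parameters are free.

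The aim of this paper is to turn (1.2) into a conclusion and to determine that speed. Let $T$ be $L$-Lipschitz with $L>1$, and put $\ell=\sqrt{L^2-1}$. We prove the following.

1. The condition $\beta_n^2/\alpha_n\to0$ can be relaxed to $\limsup\ell^2\beta_n^2/\alpha_n<2$. If the relative increments of the parameters are $O(\alpha_n)$, then (1.2) holds automatically. Under one further condition on the parameters, (C4) below, $\|x_{n+1}-x_n\|=o(\alpha_n)$ and the iterates asymptotically inherit the residual estimate of the path (Theorems 3.3 and 3.5).

2. Consider the constants $c$ for which some parameters give $\limsup\sqrt n\,\|x_n-Tx_n\|\le c\,\ell\|x^*\|$ for each such $T$ and each $x_0$. Their infimum is exactly $1$ (Corollary 3.7 and Theorem 3.8).

3. For each $N$ there is a single $T$ with $\|x^*\|=1$ such that, from $x_0=0$, every choice of parameters leaves $\|x_n-Tx_n\|\ge2^{-31}\min\{1,\ell\}/\sqrt N$ for all $n\le N$ (Theorem 3.9). The parameters may depend on $N$, on the iterates, and on $T$ itself. For fixed $L$ this matches the upper bound up to a constant factor.

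Some ingredients have precedents. Estimating the regularized residual is the approach of [4, 10], and of Boţ and Nguyen [1] in continuous time. Treating a projection through its normal vectors follows [3], where the device is credited to Cai, Oikonomou and Zheng. In (1.1) the projection acts on only one of the two terms, and we obtain the sharp threshold by working with blocks of consecutive steps. The damped rotation in Theorem 3.9 is in the spirit of the example in [5].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ is a *pseudocontraction* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y\in C$. The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $x\in H$ and $z\in C$.

We use the following notation.

- $L>1$ is a Lipschitz constant of $T$, and $\ell=\sqrt{L^2-1}$.
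- $A=I-T$.
- $Fix(T)$ is the fixed point set, and $x^*=P_{Fix(T)}0$.
- $\mathbb C$ is regarded as the Euclidean plane, with imaginary unit $\mathrm i$.

For an $L$-Lipschitz pseudocontraction, the definitions give

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad \|Ax-Ay\|^2\le\ell^2\|x-y\|^2+2\langle Ax-Ay,x-y\rangle. \tag{2.1}$$

Two known facts will be used.

**Lemma 2.1** ([15]; see [7, Lemma 2.1]). *If $T:C\to C$ is a Lipschitz pseudocontraction, then $Fix(T)$ is closed and convex. It contains every weak cluster point of any sequence $\{u_n\}\subset C$ with $\|u_n-Tu_n\|\to0$.*

**Lemma 2.2** ([11]). *Let $u_n\ge0$ and $u_{n+1}\le(1-t_n)u_n+t_n\delta_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $u_n\to0$.*

## 3. Main results

We first prove convergence and the upper bounds, and then show that other parameters cannot improve them.

**Algorithm 3.1** ([7]). *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $Fix(T)\neq\emptyset$. Given $x_0\in C$ and sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, generate $\{x_n\}$ by (1.1).*

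We shall use these conditions on the parameters.

- **(C1)** $\alpha_n/\beta_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $b:=\limsup\ell^2\beta_n^2/\alpha_n<2$.
- **(C3)** $\alpha_{n+1}/\alpha_n=1+O(\alpha_n)$ and $\beta_{n+1}/\beta_n=1+O(\alpha_n)$.
- **(C4)** The limit $\displaystyle\gamma:=\lim_{n\to\infty}\frac1{\alpha_n}\Big(1-\frac{\alpha_{n+1}/\beta_{n+1}}{\alpha_n/\beta_n}\Big)$ exists, and $b+2\gamma<2$.

Conditions (C1) and (C2) imply $\alpha_n=o(\beta_n)$, $\beta_n^2=O(\alpha_n)$ and $\beta_n\to0$. Conditions (C1) and (C4) imply $0\le\gamma<1$.

**Remark 3.2.** Put $y_n=P_C[(1-\alpha_n)x_n]$ and

$$a_n=(1-\beta_n)\alpha_n,\quad \theta_n=\frac{a_n}{\beta_n},\quad \nu_n=\frac{(1-\alpha_n)x_n-y_n}{\alpha_n},\quad g_n=\frac{x_n-x_{n+1}}{\beta_n}.$$

Then $x_n-y_n=\alpha_n(x_n+\nu_n)$, so (1.1) reads

$$g_n=Ax_n+\theta_n(x_n+\nu_n). \tag{3.1}$$

Since $x_n\in C$, the properties of $P_C$ give

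$$\|\nu_n\|\le\|x_n\|,\qquad \|x_n+\nu_n\|\le\|x_n\|,\qquad \langle\nu_n,z-y_n\rangle\le0\quad(z\in C). \tag{3.2}$$

Below, $K$ denotes constants that depend only on $L$ and the parameter sequences. Our first result contains the convergence theorem of [7], which is the case $b=0$.

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 3.1 under (C1) and (C2). Then $\|x_n\|\le K(\|x_0\|+\|x^*\|)$ and $\|x_{n+1}-x_n\|\to0$. Moreover, $x_n\to x^*$ strongly if and only if (1.2) holds.*

*Proof.* Let $r_n=\|x_n-x^*\|$. We have

$$x_{n+1}-x^*=(x_n-x^*-\beta_nAx_n)-a_n(x_n+\nu_n).$$

By (2.1), the first term has squared norm at most $(1+\ell^2\beta_n^2)r_n^2$. Using $\|Ax_n\|\le(L+1)r_n$ and (3.2), we get

$$r_{n+1}^2\le(1+\ell^2\beta_n^2)r_n^2-2\alpha_n\langle x_n+\nu_n,x_n-x^*\rangle+o(\alpha_n)(r_n^2+\|x^*\|^2).$$

Also $\langle\nu_n,x_n-x^*\rangle\ge\langle\nu_n,x_n-y_n\rangle\ge-\alpha_n\|x_n\|^2$. Hence, with $\eta=(2-b)/2$ and $n$ large,

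$$r_{n+1}^2\le(1-\eta\alpha_n)r_n^2+2\alpha_n\langle x^*,x^*-x_n\rangle+o(\alpha_n)\|x^*\|^2. \tag{3.3}$$

The factors $o(\alpha_n)$ and the threshold for $n$ depend only on $L$ and the parameters.

Since $2\|x^*\|r_n\le\frac\eta2r_n^2+\frac2\eta\|x^*\|^2$, we obtain $r_{n+1}^2\le\max\{r_n^2,K\|x^*\|^2\}$ for large $n$. The earlier steps satisfy $r_{n+1}\le Lr_n+\|x^*\|$. This proves the bound on $x_n$. By (3.1), $\{g_n\}$ is bounded, so $\|x_{n+1}-x_n\|=\beta_n\|g_n\|\to0$.

By (3.1) again, (1.2) is equivalent to $Ax_n\to0$, which holds if $x_n\to x^*$. Conversely, let $Ax_n\to0$. By Lemma 2.1 all weak cluster points of $\{x_n\}$ lie in $Fix(T)$, so $\limsup\langle x^*,x^*-x_n\rangle\le0$. Lemma 2.2 applied to (3.3) gives $r_n\to0$. $\square$

The next lemma is the main estimate. Put $\Gamma_n=(\|g_n\|^2+\theta_n^2)^{1/2}$.

**Lemma 3.4.** *Assume (C1)–(C3) and $\|x_0\|+\|x^*\|\le1$. Then, for large $n$,*

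$$\|g_{n+1}\|^2\le\|g_n\|^2+K\alpha_n\Gamma_n^2. \tag{3.4}$$

*For every $\varepsilon>0$ there are an integer $k\ge1$ and numbers $E_n$ such that, for large $n$,*

$$k^{-2}\|g_n\|^2\le E_n\le\|g_n\|^2+\varepsilon\Gamma_n^2, \tag{3.5}$$

$$E_{n+1}\le E_n-\alpha_n\big[(2-b)\|g_n\|^2+2\gamma_n\theta_n\langle g_n,x_n\rangle-\varepsilon\Gamma_n^2\big], \tag{3.6}$$

*where $\gamma_n=(\theta_n-\theta_{n+k})/(k\alpha_n\theta_n)$. The integer $k$ and the thresholds for $n$ depend only on $\varepsilon$, $L$ and the parameters.*

*Proof.* Fix $k\ge1$. The symbols $O$ and $o$ may depend on $k$, $L$ and the parameters, but $K$ does not depend on $k$. We abbreviate $\alpha_n,\beta_n,\theta_n,\Gamma_n$ to $\alpha,\beta,\theta,\Gamma$. Set

$$m_n=\theta_n\nu_n,\quad \Delta_n=m_{n+1}-m_n,\quad Q_n=\frac{\langle\Delta_n,y_{n+1}-y_n\rangle}{\beta_n},\quad D_n=Q_n+\|\Delta_n\|^2.$$

By (3.2),

$$0\le\langle m_n,y_n-y_{n+1}\rangle\le\beta_nQ_n. \tag{3.7}$$

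Let $0\le j\le k+1$. By (C3), the ratios $\alpha_{n+j}/\alpha$, $\beta_{n+j}/\beta$ and $\theta_{n+j}/\theta$ are $1+O(\alpha)$. By (3.1) and Theorem 3.3, $\|g_{n+1}-g_n\|\le(L+1)\beta\|g_n\|+O(\theta)$. Thus $g_{n+j}=O(\Gamma)$, and

$$x_{n+j}-x_n=O(\beta\Gamma),\quad Ax_{n+j}-Ax_n=O(\beta\Gamma),\quad \theta_{n+j}x_{n+j}-\theta x_n=O(\alpha\Gamma). \tag{3.8}$$

We have $y_i=x_i-\alpha_ix_i-\frac{\beta_i}{1-\beta_i}m_i$ and $\alpha^2=O(\alpha\beta\theta)$. Therefore, for $n\le p<q\le n+k+1$,

$$\sum_{i=p}^{q-1}g_i=-\frac{y_q-y_p}{\beta}-\frac{m_q-m_p}{1-\beta}+O(\alpha\Gamma). \tag{3.9}$$

*We first estimate one step.* Taking $p=n$ and $q=n+1$ in (3.9) gives

$$\langle g_n,\Delta_n\rangle\le-D_n+O(\alpha\Gamma\|\Delta_n\|).$$

Also $g_{n+1}=g_n+\Delta_n+(Ax_{n+1}-Ax_n)+O(\alpha\Gamma)$, and $\langle g_n,Ax_{n+1}-Ax_n\rangle\le0$ by monotonicity. Since $\beta^2=O(\alpha)$, expanding the square yields

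$$\begin{aligned}\|g_{n+1}\|^2&\le\|g_n\|^2-2D_n+\|\Delta_n\|^2+O(\beta\Gamma\|\Delta_n\|)+O(\alpha\Gamma^2)\\&\le\|g_n\|^2-\tfrac12D_n+K\alpha\Gamma^2.\end{aligned} \tag{3.10}$$

This computation does not involve $k$, and it proves (3.4).

*Next we estimate a block of $k$ steps.* Let

$$G_n=\sum_{j=0}^{k-1}g_{n+j},\qquad S_n=\sum_{j=0}^kD_{n+j}.$$

By (3.1), $G_{n+1}=G_n+W+X+M$, where

$$W=Ax_{n+k}-Ax_n,\qquad X=\theta_{n+k}x_{n+k}-\theta x_n,\qquad M=m_{n+k}-m_n.$$

Hence

$$\|G_{n+1}\|^2=\|G_n+W+X\|^2+2\langle G_{n+1},M\rangle-\|M\|^2. \tag{3.11}$$

Put $d=x_{n+k}-x_n=-\beta G_n+O(\alpha\beta\Gamma)$. By (2.1) and (3.8),

$$\begin{aligned}2\langle G_n,W\rangle+\|W\|^2&=-\tfrac2\beta\langle d,W\rangle+\|W\|^2+o(\alpha)\Gamma^2\\&\le\ell^2\|d\|^2+o(\alpha)\Gamma^2\le b\alpha\|G_n\|^2+o(\alpha)\Gamma^2.\end{aligned}$$

Moreover,

$$X=\theta d+(\theta_{n+k}-\theta)x_{n+k}=-\alpha G_n-k\gamma_n\alpha\theta x_n+o(\alpha)\Gamma.$$

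It follows that

$$\|G_n+W+X\|^2\le\|G_n\|^2-\alpha\big[(2-b)\|G_n\|^2+2k\gamma_n\theta\langle G_n,x_n\rangle\big]+o(\alpha)\Gamma^2.$$

By (3.1) and (3.8), $G_n=kg_n+O(\sqrt{S_n}+\beta\Gamma)$. Replacing $G_n$ by $kg_n$ inside the bracket therefore costs $O(\alpha\Gamma\sqrt{S_n})+o(\alpha)\Gamma^2$, which is at most $S_n+o(\alpha)\Gamma^2$. Thus

$$\|G_n+W+X\|^2\le\|G_n\|^2-k^2\alpha\big[(2-b)\|g_n\|^2+2\gamma_n\theta\langle g_n,x_n\rangle\big]+S_n+o(\alpha)\Gamma^2. \tag{3.12}$$

For the terms of (3.11) that contain $M$, we use (3.2) and (3.7):

$$\begin{aligned}\langle M,y_{n+1}-y_{n+k+1}\rangle&=\langle m_{n+k},y_{n+1}-y_{n+k+1}\rangle+\langle m_n,y_{n+k+1}-y_{n+1}\rangle\\&\le\langle m_{n+k},y_{n+k}-y_{n+k+1}\rangle+\langle m_n,y_n-y_{n+1}\rangle\\&\le\beta_{n+k}Q_{n+k}+\beta Q_n.\end{aligned}$$

Apply (3.9) with $p=n+1$ and $q=n+k+1$, for which $m_q-m_p=M+\Delta_{n+k}-\Delta_n$. For large $n$ we obtain

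$$\begin{aligned}2\langle G_{n+1},M\rangle-\|M\|^2&\le3(Q_n+Q_{n+k})+\frac{2}{1-\beta}\big(\|M\|\|\Delta_{n+k}-\Delta_n\|-\|M\|^2\big)\\&\qquad+O(\alpha\Gamma)\|M\|-\|M\|^2\\&\le3(Q_n+Q_{n+k})+\frac{\|\Delta_n\|^2+\|\Delta_{n+k}\|^2}{1-\beta}+O(\alpha^2\Gamma^2)\\&\le3S_n+o(\alpha)\Gamma^2.\end{aligned} \tag{3.13}$$

The coefficient of $S_n$ here does not grow with $k$.

*Finally we combine the two estimates.* Define

$$E_n=k^{-2}\Big(\|G_n\|^2+8\sum_{j=0}^k\|g_{n+j}\|^2\Big).$$

By (3.10), for $j\le k$ we have $\|g_{n+j}\|^2\le\|g_n\|^2+o(1)\Gamma^2$ and $\Gamma_{n+j}^2\le(1+o(1))\Gamma^2$. This gives (3.5) with $16/k+o(1)$ in place of $\varepsilon$.

Insert (3.12) and (3.13) into (3.11), and add $8$ times (3.10) for each of the indices $n,\dots,n+k$. The multiples of $S_n$ cancel. Dividing by $k^2$ gives (3.6) with $16K/k+o(1)$ in place of $\varepsilon$. It remains to take $k$ large. $\square$

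We can now dispense with (1.2) and obtain the rate.

**Theorem 3.5.** *Let $\{x_n\}$ be generated by Algorithm 3.1 under (C1)–(C3). Then $\{x_n\}$ converges strongly to the minimum-norm fixed point $x^*$. If (C4) also holds, then:*

*(i) $\|x_n-Tx_n\|\le K(\|x_0\|+\|x^*\|)\,\alpha_n/\beta_n$ for all $n$;*

*(ii) $\|x_{n+1}-x_n\|=o(\alpha_n)$;*

*(iii) $\limsup\frac{\beta_n}{\alpha_n}\|x_n-Tx_n\|\le\|x^*\|$;*

*(iv) if $0\in C$, then $\frac{\beta_n}{\alpha_n}(Tx_n-x_n)\to x^*$ strongly.*

*Proof.* Let $R=\|x_0\|+\|x^*\|$. The case $R=0$ is trivial. Otherwise, replacing $C$ by $C/R$ and $T$ by $T(R\,\cdot)/R$, we may assume $R=1$.

Apply Lemma 3.4 with $\varepsilon=(2-b)/4$. The sequences $\{\gamma_n\}$ and $\{x_n\}$ are bounded. So (3.6), Young's inequality and (3.5) give, for large $n$,

$$E_{n+1}\le E_n-\frac{2-b}2\alpha_n\|g_n\|^2+K\alpha_n\theta_n^2\le\Big(1-\frac{2-b}4\alpha_n\Big)E_n+K\alpha_n\theta_n^2.$$

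By Lemma 2.2, $E_n\to0$. Hence $g_n\to0$, and $x_n\to x^*$ by Theorem 3.3.

Now assume (C4). By (C3), $(1-\beta_{n+1})/(1-\beta_n)=1+o(\alpha_n)$. Therefore $\theta_{n+1}/\theta_n=1-(\gamma+o(1))\alpha_n$, and $\gamma_n\to\gamma$ for each $k$. Put $\eta=(2-b-2\gamma)/2\in(0,1]$, apply Lemma 3.4 with $0<\varepsilon\le\eta/4$, and set

$$v_n=\frac{g_n}{\theta_n},\qquad e_n=\frac{E_n}{\theta_n^2},\qquad Y_n=e_n+\gamma(\|x^*\|^2-\|x_n\|^2).$$

By (3.5), $e_n\le\|v_n\|^2+\varepsilon(\|v_n\|^2+1)$. Dividing (3.6) by $\theta_{n+1}^2$, we get

$$e_{n+1}\le e_n-\alpha_n\big[2\eta\|v_n\|^2+2\gamma\langle v_n,x_n\rangle-(3\varepsilon+o(1))(\|v_n\|^2+1)\big].$$

On the other hand, $x_{n+1}=x_n-a_nv_n$ gives

$$\|x_{n+1}\|^2-\|x_n\|^2=-2\alpha_n\langle v_n,x_n\rangle+o(\alpha_n)(\|v_n\|^2+1).$$

The inner products cancel in $Y_{n+1}-Y_n$. Thus, beyond an index that depends only on $\varepsilon$, $L$ and the parameters,

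$$Y_{n+1}\le Y_n-\eta\alpha_n\|v_n\|^2+4\varepsilon\alpha_n. \tag{3.14}$$

Since $\|v_n\|^2\ge(e_n-\varepsilon)/2$, it follows that

$$Y_{n+1}\le\Big(1-\frac{\eta\alpha_n}2\Big)Y_n+\frac{\eta\alpha_n}2\Big[\gamma(\|x^*\|^2-\|x_n\|^2)+\frac{9\varepsilon}\eta\Big]. \tag{3.15}$$

Take $\varepsilon=\eta/4$. The bound $\|g_n\|\le K$ controls the initial terms, and then (3.15) gives $Y_n\le K$. By (3.5), $\|v_n\|\le K$ for all $n$. By (3.1) and (3.2),

$$\|x_n-Tx_n\|\le\theta_n(\|v_n\|+\|x_n\|). \tag{3.16}$$

This proves (i).

Next we show that $v_n\to0$. Let $\varepsilon\le\eta/4$ be arbitrary. As $x_n\to x^*$, we have $\liminf Y_n\ge0$. Lemma 2.2, applied through (3.15) to $(Y_n-9\varepsilon/\eta)_+$, gives $\limsup Y_n\le9\varepsilon/\eta$.

Fix $\delta>0$. For large $n$, let $p(n)<n$ be the largest index with $\sum_{j=p(n)}^{n-1}\alpha_j\ge\delta$. Then $p(n)\to\infty$, and this sum tends to $\delta$. Summing (3.14) gives

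$$\eta\limsup_{n\to\infty}\sum_{j=p(n)}^{n-1}\alpha_j\|v_j\|^2\le\frac{9\varepsilon}\eta+4\varepsilon\delta.$$

The left side does not depend on $\varepsilon$, so it is zero. Hence $\min_{p(n)\le j<n}\|v_j\|\to0$.

By (3.4) and the boundedness of $\{v_j\}$, we have $\|v_{j+1}\|^2\le\|v_j\|^2+K\alpha_j$ for large $j$. Therefore $\limsup\|v_n\|^2\le K\delta$. As $\delta$ is arbitrary, $v_n\to0$.

This is (ii), and (iii) follows from (3.16). If $0\in C$, then $\nu_n=0$, and (3.1) gives $(Tx_n-x_n)/\theta_n=x_n-v_n\to x^*$. $\square$

**Remark 3.6.** The number $2$ cannot be increased in (C2) or in (C4). Let $C=H=\mathbb C$, $Tz=(1-\mathrm i\ell)z$ and $x_0=1$. Assume (C1) and $\ell^2\beta_n^2/\alpha_n\to b<\infty$. Then

$$\frac{|x_{n+1}|^2}{|x_n|^2}=(1-a_n)^2+\ell^2\beta_n^2=1+(b-2+o(1))\alpha_n.$$

If $b>2$, the sequence is unbounded. If the limit $\gamma$ exists and $b+2\gamma>2$, then $\beta_n|x_n|/\alpha_n\to\infty$. Since $|x_n-Tx_n|=\ell|x_n|$ and $|x_{n+1}-x_n|\ge\ell\beta_n|x_n|$, all of (i)–(iv) then fail.

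Conditions (C1)–(C4) hold for $\alpha_n=(n+2)^{-p}$ and $\beta_n=(n+2)^{-q}$ whenever $0<q<p<2q$ and $p\le1$. These are all the pairs of this form admitted in [7]. The following parameters, which [7] excludes, are faster.

**Corollary 3.7.** *Let $c>1$ and $n_0>\max\{c,\ell^{-2}\}$. In Algorithm 3.1 take*

$$\alpha_n=\frac c{n+n_0},\qquad \beta_n=\frac1{\ell\sqrt{n+n_0}}.$$

*Then $x_n\to x^*$ strongly, $\|x_{n+1}-x_n\|=o(1/n)$, and*

$$\|x_n-Tx_n\|\le\frac{K(\|x_0\|+\|x^*\|)}{\sqrt{n+1}},\qquad \limsup_{n\to\infty}\sqrt n\,\|x_n-Tx_n\|\le c\sqrt{L^2-1}\,\|x^*\|.$$

*Proof.* Conditions (C1)–(C4) hold with $b=1/c$ and $\gamma=1/(2c)$, and $\alpha_n/\beta_n=c\ell/\sqrt{n+n_0}$. $\square$

We turn to lower bounds, in which no regularity of the parameters is assumed. A single affine mapping shows that no constant $c<1$ can be achieved.

**Theorem 3.8.** *Let $C=H=\mathbb R\times\mathbb C$, $T(s,z)=(1,(1-\mathrm i\ell)z)$ and $x_0=(0,1)$. Then $T$ is an $L$-Lipschitz pseudocontraction with the unique fixed point $x^*=(1,0)$. For all $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, the sequence (1.1) satisfies*

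$$\limsup_{n\to\infty}\sqrt n\,\|x_n-Tx_n\|\ge\sqrt{L^2-1}\,\|x^*\|.$$

*Proof.* The properties of $T$ are immediate. Write $x_n=(s_n,z_n)$. Then

$$s_{n+1}=(1-a_n)s_n+\beta_n(1-s_n),\qquad |z_{n+1}|^2=\big((1-a_n)^2+\ell^2\beta_n^2\big)|z_n|^2.$$

In particular $s_n>0$ and $z_n\ne0$ for $n\ge1$. The Cauchy–Schwarz inequality, applied to the first formula, gives

$$\frac{s_{n+1}^2}{|z_{n+1}|^2}\le\frac{s_n^2}{|z_n|^2}\Big(1+\frac{(1-s_n)^2}{\ell^2s_n^2}\Big).$$

We have $\|x_n-Tx_n\|^2=(1-s_n)^2+\ell^2|z_n|^2$. Suppose that the assertion fails. Then $s_n\to1$, and for some $q<1$ the last factor above is at most $1+q/n$ for large $n$. Hence $|z_n|^{-2}=O(n^q)$. So $n\|x_n-Tx_n\|^2\ge\ell^2n|z_n|^2\to\infty$, a contradiction. $\square$

Theorem 3.8 does not exclude a much smaller residual at one prescribed step, for instance with parameters found by a line search. Our last theorem excludes this.

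**Theorem 3.9.** *Let $L>1$ and let $N\ge1$ be an integer. There are a Euclidean space $H$, a compact convex set $C\ni0$, and an $L$-Lipschitz pseudocontraction $T:C\to C$ with a unique fixed point, of norm $1$, with the following property. For $x_0=0$ and all $\alpha_n,\beta_n\in[0,1]$, the sequence (1.1) satisfies*

$$\min_{0\le n\le N}\|x_n-Tx_n\|\ge\frac{2^{-31}\min\{1,\ell\}}{\sqrt N}.$$

*Proof.* The space will consist of a slow coordinate $s$ and many planes. Each plane is pulled away from its origin while $s$ is low, and is rotated once $s$ is higher. Raising $s$ close to $1$ in $N$ steps requires long steps, and long steps prevent the rotating coordinates from decaying.

**Step 1. Construction.** Let $q$ be the least integer with $64^q\ge2^{42}N$, and let $\mu=8^{-q}$. Then

$$q\ge7,\qquad 2^{-48}<N\mu^2\le2^{-42}. \tag{3.17}$$

For $0\le p\le q$ put

$$d_p=2^{-5}\max\{2^{-p},2^{p-q}\},\quad \epsilon_p=\frac\mu{d_p^2},\quad M_p=\frac1{4\epsilon_p},\quad \lambda_p=\frac{2\mu}{d_p},\quad \rho_p=\frac\mu{3\sqrt{M_p}}.$$

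Then $\sum d_p\le1/8$ and $\epsilon_p\le2^{10-2q}\le1/16$. Each $M_p$ is an integer, and

$$2\lambda_pM_p=d_p,\qquad \frac{9\rho_p^2}{\lambda_p^2}=\frac{9M_p\rho_p^2}{\epsilon_pd_p^2}=\mu. \tag{3.18}$$

Define levels $h_0=3/4$ and $h_{p+1}=h_p-3d_p$, all of which are at least $3/8$. Let $r_{p,j}=h_{p+1}+2j\lambda_p$ for $0\le j\le M_p$. We use continuous functions of $s$ that are affine between the indicated ranges:

- for $0\le j<M_p$, $\phi_{p,j}=1$ when $s\le r_{p,j}+\lambda_p$, and $\phi_{p,j}=0$ when $s\ge r_{p,j+1}$;
- $\psi_p=1$ when $s\le h_p-d_p$, and $\psi_p=0$ when $s\ge h_p$.

The open intervals on which these functions have nonzero slope are pairwise disjoint.

For $z\in\mathbb C$ let $J_p(z)=\mathrm iz+(1-\rho_p/|z|)_+z$, with $J_p(0)=0$. The second term is $z$ minus its projection onto the disc of radius $\rho_p$. So $J_p$ is monotone and $2$-Lipschitz, and $|J_p(z)|\ge|z|$. Put

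$$R_{p,j}(s,z)=\phi_{p,j}(s)^2(z-\rho_p)+\epsilon_p\psi_p(s)^2z+(1-\psi_p(s)^2)J_p(z).$$

Let $H$ be the product of $\mathbb R$ and one copy of $\mathbb C$ for each pair $(p,j)$ with $0\le p\le q$ and $0\le j<M_p$. Define

$$C=[0,1]\times\prod_{p,j}\{|z_{p,j}|\le2\rho_p\},\qquad B\big(s,(z_{p,j})\big)=\big(\mu(s-1),(R_{p,j}(s,z_{p,j}))\big).$$

Finally, let $T=I-\kappa B$ with $\kappa=\min\{1,\ell\}/4$.

**Step 2. Properties of $T$.** The map $B$ is Lipschitz on the convex body $C$. Its monotonicity and its Lipschitz constant can therefore be checked on its derivative almost everywhere. We omit indices. For $w\in\mathbb C$,

$$\langle(\partial_zR)w,w\rangle\ge(\phi^2+\epsilon\psi^2)|w|^2,\qquad \partial_sR=2\phi\phi'(z-\rho)+2\psi\psi'(\epsilon z-J(z)).$$

On $C$, both $|z-\rho|$ and $|\epsilon z-J(z)|$ are at most $3\rho$. Completing squares shows that, for a vector $v\in H$ with first coordinate $v_0$,

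$$\langle B'v,v\rangle\ge v_0^2\Big[\mu-\sum_{p,j}9\rho_p^2\big((\phi_{p,j}')^2+(\psi_p')^2/\epsilon_p\big)\Big].$$

By disjointness and (3.18), the sum equals $0$ or $\mu$. Hence $B$ is monotone. Likewise $\sum|\partial_sR_{p,j}|^2\le4\mu$ and $\|\partial_zR\|\le3$, so $B$ is $4$-Lipschitz. Thus $T$ is pseudocontractive, with Lipschitz constant at most $\sqrt{1+16\kappa^2}\le L$.

The point $z-\kappa R(s,z)$ is a convex combination of $z$, $\rho$, $0$ and $z-J(z)/2$. With $t=(1-\rho/|z|)_+$,

$$|z-J(z)/2|^2=|z|^2\big((1-t/2)^2+1/4\big).$$

This is less than $4\rho^2$ if $|z|\le3\rho/2$. It is at most $|z|^2$ if $|z|\ge3\rho/2$, because then $t\ge1/3$. The first coordinate of $T$ lies in $[0,1]$, so $T(C)\subset C$. The only zero of $B$ is $(1,0)$.

**Step 3. Choice of a level.** Since $0\in C$, the iteration is

$$x_{n+1}=(1-a_n)x_n-\tau_nBx_n,\qquad \tau_n=\kappa\beta_n,\qquad a_n+4\tau_n\le1.$$

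Its first coordinate satisfies $s_0=0$ and

$$s_{n+1}=(1-a_n)s_n+\mu\tau_n(1-s_n)\le s_n+\mu\tau_n. \tag{3.19}$$

We shall prove that $\|Bx_N\|\ge\mu/17$. The only property of $N$ that we use is $N\mu^2\le2^{-42}$, so the same bound holds at every earlier index. The theorem then follows from (3.17) and the value of $\kappa$.

If $s_N\le7/8$, then $\|Bx_N\|\ge\mu/8$. So assume $s_N>7/8$. For $0\le r\le3/4$, let $n(r)<N$ be the last index $n\le N$ with $s_n\le r$. Put

$$\sigma_p=\mu\sum_{n(h_p)\le n<N}\tau_n\qquad(0\le p\le q+1).$$

By (3.19), $\sigma_p\ge1/8$ for every $p$. Also $\sigma_{q+1}\le\mu N<8^{q-6}$.

Fix the largest $p\le q$ with $\sigma_p\ge8^{p-7}$. Then $\sigma_{p+1}<8^{p-6}$. We drop the index $p$ from $d,\epsilon,M,\lambda,\rho,\psi,J$. From $d\ge2^{p-q-5}$ and $d\ge2^{-p-5}$ we obtain

$$\sigma_{p+1}\le\frac{d^3}{8\mu}=\frac{Md}2,\qquad \sigma_{p+1}\le8\sigma_p,\qquad d^{-2}\le2^{31}\sigma_p. \tag{3.20}$$

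Let $n_j=n(r_{p,j})$. Call $j<M$ *good* if $s_n\le h_p-d$ for all $n_j\le n\le n_{j+1}$. If $j$ is not good, then $s$ rises by at least $d$ during this period, and so $\mu\sum_{n_j\le n<n_{j+1}}\tau_n\ge d$. These ranges of summation are disjoint. By (3.20), at least $M/2$ indices are good.

We also need to control the damping $\delta_n=a_n+\epsilon\psi(s_n)^2\tau_n$. For $n(h_{p+1})\le n<N$ we have $s_{n+1}>3/8$. So (3.19) gives

$$(1-a_n)s_n\ge s_{n+1}(1-3\mu\tau_n)\ge1/3.$$

In particular $1-a_n\ge1/3$, and $1-\delta_n\ge(1-a_n)(1-3\epsilon\psi(s_n)^2\tau_n)$. Use $1-u\ge e^{-2u}$ on $[0,1/2]$ and telescope the ratios $s_{n+1}/s_n$. For $n(h_{p+1})\le t<N$ this yields

$$\prod_{t\le n<N}(1-\delta_n)\ge\frac78\exp\Big(-6\sum_{t\le n<N}\big(\mu+\epsilon\psi(s_n)^2\big)\tau_n\Big). \tag{3.21}$$

**Step 4. A good plane is displaced.** Fix a good $j$, and let $z_n$ be the $(p,j)$ coordinate of $x_n$. For $n_j\le n\le n_{j+1}$ we have $\psi(s_n)=1$. Hence $\xi_n=\operatorname{Re}z_n/\rho$ satisfies

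$$\xi_{n+1}=(1-\delta_n-f_n)\xi_n+f_n,\qquad f_n=\phi_{p,j}(s_n)^2\tau_n,\qquad \delta_n+f_n\le1.$$

From time $n_j$ until $s_n$ first exceeds $r_{p,j}+\lambda$, we have $f_n=\tau_n$. So (3.19) gives

$$\sum_{n=n_j}^{n_{j+1}}f_n\ge\frac\lambda\mu=\frac2d\ge64.$$

Put

$$\Pi_n=\prod_{n_j\le i<n}(1-\delta_i),\qquad \zeta_n=1-3\prod_{n_j\le i<n}(1-f_i).$$

We claim that $\xi_n\ge\min\{\zeta_n,\Pi_n\zeta_n\}$ for $n_j\le n\le n_{j+1}+1$. At $n=n_j$ this says $\xi_n\ge-2$, which holds on $C$. For the induction step, note that $\zeta_{n+1}=\zeta_n+f_n(1-\zeta_n)$.

- If $\zeta_n\le0$, then $\xi_{n+1}\ge(1-\delta_n-f_n)\zeta_n+f_n\ge\zeta_{n+1}$.
- If $\zeta_n>0$, then $\xi_{n+1}\ge\Pi_{n+1}\zeta_n+f_n(1-\Pi_n\zeta_n)\ge\Pi_{n+1}\zeta_{n+1}$.

This proves the claim. Since $1-3e^{-64}>1/2$, it gives

$$|z_{n_{j+1}+1}|\ge\frac\rho2\,\Pi_{n_{j+1}+1}. \tag{3.22}$$

**Step 5. The displacement persists.** For $n_{j+1}<n<N$ we have $\phi_{p,j}(s_n)=0$. Thus

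$$z_{n+1}=(1-\delta_n)z_n-\omega_nJ(z_n),\qquad \omega_n=(1-\psi(s_n)^2)\tau_n\le1-\delta_n.$$

If $|z_n|\le\rho$, then $J(z_n)=\mathrm iz_n$, and

$$|z_{n+1}|\ge(1-\delta_n)\sqrt{1+\omega_n^2}\,|z_n|\ge(1-\delta_n)e^{\omega_n^2/4}|z_n|. \tag{3.23}$$

If $|z_n|>\rho$, the component of $z_{n+1}$ along $z_n$ gives

$$|z_{n+1}|\ge(1-\delta_n)|z_n|-\omega_n(|z_n|-\rho)\ge(1-\delta_n)\rho. \tag{3.24}$$

We show that $|z_N|\ge\rho/4$, and may assume $|z_N|\le\rho$. Let $t$ be the last index with $n_{j+1}<t<N$ and $|z_t|>\rho$. If there is none, let $t=n_j$. Put $u=\max\{t,n(h_p)\}$. Then $u\ge n_{j+1}$, and $\omega_n=\tau_n$ for $u<n<N$. By (3.21)–(3.24),

$$|z_N|\ge\frac7{16}\rho\,e^F,\qquad F=\frac14\sum_{u<n<N}\tau_n^2-6\sum_{t\le n<N}\big(\mu+\epsilon\psi(s_n)^2\big)\tau_n.$$

Let $\sigma=\mu\sum_{u<n<N}\tau_n$. By the Cauchy–Schwarz inequality, the first term of $F$ is at least $\sigma^2/(4N\mu^2)\ge2^{40}\sigma^2$.

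If $t\le n(h_p)$, then $\sigma\ge\sigma_p-\mu\ge\sigma_p/2$. By (3.20),

$$F\ge2^{38}\sigma_p^2-6(1+d^{-2})\sigma_{p+1}\ge(2^{38}-96\cdot2^{31})\sigma_p^2\ge0.$$

If $t>n(h_p)$, then $\psi(s_n)=0$ for $t\le n<N$, and

$$F\ge2^{40}\sigma^2-6\sigma-6\mu\ge-1/2.$$

In both cases $|z_N|\ge\frac7{16}e^{-1/2}\rho\ge\rho/4$.

Finally, $s_N>7/8$ gives $R_{p,j}(s_N,z)=J(z)$. Summing over the good indices,

$$\|Bx_N\|^2\ge\frac M2\cdot\frac{\rho^2}{16}=\frac{\mu^2}{288}\ge\Big(\frac\mu{17}\Big)^2.\qquad\square$$

**Remark 3.10.** Fix $L>1$, and consider problems with $x_0=0\in C$ and $\|x^*\|\le1$. By Corollary 3.7 and Theorem 3.9, the best residual that $N$ steps of (1.1) can guarantee has exact order $N^{-1/2}$. This is so whether the parameters are fixed in advance or chosen with full knowledge of $T$.

The exact constant $\sqrt{L^2-1}$ refers to the limit $n\to\infty$ for each fixed mapping. We do not claim that one parameter sequence attains this infimum, or that the constant in Theorem 3.9 is sharp.
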